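\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\AGeo}{\mathrm{AGeo}}
\newcommand{\ALap}{\mathrm{ALap}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{Short Proofs for Asymmetric Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric differential privacy (ADP), due to Takagi, Kato, Cao, and Yoshikawa, lets a count be published with one-sided error.
This paper revisits their theorems that three mechanisms satisfy ADP and that one of them, the asymmetric geometric mechanism, is optimal.
We obtain the three privacy theorems from a single shift of the noise.
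For optimality, we replace two exchange lemmas and an induction with one telescoping sum, which shows that every ADP mechanism that depends only on a monotonic count is a post-processing of the asymmetric geometric mechanism.
The optimality theorem is false as printed.
The sum proves it against all mechanisms with one-sided error, and against all mechanisms considered in the original proof once the output may be relabeled.
It also determines exactly when no relabeling is needed.
\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{dmns} bounds the effect of one record on a published statistic.
The bound is symmetric, so a useful DP answer to ``did at most $t$ infected people visit this location?'' can be wrong in either direction.
Takagi et al.~\cite{adp} introduced asymmetric differential privacy (ADP) to rule out the harmful direction.

They state four theorems about their mechanisms.
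Three say that ADP is satisfied by the asymmetric Laplace mechanism (ALap), its sanitized version (SALap), and the asymmetric geometric mechanism (AGeo)~\cite[Theorems V.4, V.7, VIII.2]{adp}.
The fourth says that, for a monotonic count, AGeo has the lowest expected error for every prior and every monotone loss~\cite[Theorem VIII.3]{adp}.
None is designated as the main theorem, so we treat all four.
Our principal simplification concerns the fourth, which has by far the longest proof.

That proof starts from an optimal matrix of output probabilities.
One exchange of probability mass is used to argue that the matrix is triangular, another to argue that its privacy constraints are tight, and an induction then identifies the matrix.
We avoid all three steps.
Let $M_i$ be the output distribution when the count is $i$.
ADP says that $M_i-\e^{-\varepsilon}M_{i+1}$ is nonnegative.
After normalization, this difference is what one should output on seeing $i$ from AGeo in order to simulate $M$.
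Hence AGeo can simulate each of its competitors, and there is no optimization problem to analyze.

This paper makes three contributions.
\begin{itemize}
\item We prove the three privacy theorems together, at full strength (Theorem~\ref{thm:privacy}).
The technique is standard and the original proofs are already short, so the gain here is modest.
\item We prove the simulation result by one identity (Theorem~\ref{thm:factor}) and read off the optimality of AGeo (Corollaries~\ref{cor:onesided} and~\ref{cor:remap}).
\item We show that the printed optimality theorem cannot hold without qualifications such as ours (Section~\ref{sec:insufficiency}).
\end{itemize}
No result from~\cite{adp} or from the works below is used in a proof.

\subsection{Related Work}
The only earlier argument for the optimality of AGeo that we know is the one in~\cite{adp}.
Our methods have the following sources.

\paragraph*{Universal optimality}
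Ghosh et al.~\cite{grs} showed by linear programming that the two-sided geometric mechanism is optimal under DP, provided that the user may relabel its output.
Corollary~\ref{cor:remap} adopts their formulation.
The closest work to ours is that of Gupte and Sundararajan~\cite{gs}.
They decide whether a mechanism $M$ is a post-processing of the geometric mechanism $G$ by checking the signs of $G^{-1}M$, and we borrow this idea.
Under DP the check can fail, so they need a further perturbation argument about optimal mechanisms.
Our observation is that under ADP the check is the privacy constraint itself.

\paragraph*{Randomized response}
For a single record, AGeo is Mangat's randomized response~\cite{mangat}.
Acharya et al.~\cite{acharya} proved that it is optimal for every utility that obeys the data processing inequality, which is essentially the case $n=1$ of Theorem~\ref{thm:factor}.
Kairouz et al.~\cite{kov} use a similar reduction for a pair of datasets under DP.
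Subtracting a minorizing measure and normalizing the remainder is also the classical splitting device for Markov chains~\cite{nummelin}.

\paragraph*{Shifting the noise}
One-sided exponential noise appears in Doudalis et al.~\cite{osdp}.
Shifting the noise so that two datasets give the same output is the usual way to analyze the Laplace mechanism~\cite{dmns} and the sparse vector technique~\cite{lyu}, and is known as randomness alignment~\cite{ding}.
Theorem~\ref{thm:privacy} is an application of it.

\section{Background}
This section recalls ADP and the three mechanisms from~\cite{adp}, and then sets up the optimality problem.
Table~\ref{tab:notation} collects the symbols.
All sets and maps are assumed measurable.

\begin{table}[t]
\centering
\begin{tabular}{@{}cl@{}}
\toprule
Symbol & Meaning\\
\midrule
$X\in\mathcal{X}^n$ & A dataset of $n\geq1$ records.\\
$\varepsilon>0$, $a=\e^{-\varepsilon}$ & The privacy parameter.\\
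$p$ & A policy (a predicate on records).\\
$\lambda$ & A noise vector.\\
$G_{ij}$ & Probability that AGeo maps count $i$ to $j$.\\
$\pi$, $\ell$ & A prior on datasets and a loss.\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Symbols.}
\label{tab:notation}
\end{table}

\subsection{Asymmetric Differential Privacy}
\begin{definition}[ADP]
Write $X\sim^pX'$ if $X'$ arises from $X$ by changing one record $x$ to a record $x'$ such that $p(x)$ implies $p(x')$.\footnote{Definition IV.1 of~\cite{adp} prints the opposite truth value. The relation given here is the one used in the privacy guarantees of~\cite[Section IV-B]{adp}.}
A mechanism $M$ satisfies $(\varepsilon,p)$-ADP if
\[
\Pr[M(X)\in S]\leq\e^{\varepsilon}\Pr[M(X')\in S]
\]
for all $X\sim^pX'$ and all sets $S$ of outputs.
\end{definition}

For a query $f=(f_1,\dots,f_d):\mathcal{X}^n\to\mathbb{R}^d$, the $p$-sensitivity is
$\Delta_p(f)=\sup_{X\sim^pX'}\|f(X)-f(X')\|_1$.
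We call $f_i$ \textit{decreasing} if $f_i(X)\geq f_i(X')$ whenever $X\sim^pX'$, and \textit{increasing} if the reverse inequality always holds.
In either case $f_i$ is \textit{monotonic}.

\subsection{ALap, SALap, and AGeo}
Let $K=K_1\times\dots\times K_d$, where $K_i=[0,\infty)$ if $f_i$ is decreasing, $K_i=(-\infty,0]$ if it is increasing, and $K_i=\mathbb{R}$ if it is neither.
If it is both, either half-line may be used.
Given rates $\eta_i>0$, put $\|v\|=\sum_i\eta_i|v_i|$.
Each mechanism draws noise $\lambda$ with density
\begin{equation}
\label{eq:density}
h(\lambda)\ \propto\ \e^{-\|\lambda\|}\,\mathbf{1}[\lambda\in K].
\end{equation}
The coordinates are thus independent, and one-sided where the query is monotonic.\footnote{The printed densities of ALap in~\cite{adp} contain sign errors. A decreasing query must receive nonnegative noise, as it does in the definition of AGeo there.}
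Sensitivities that appear in a denominator are assumed positive and finite.
\begin{itemize}
\item \textit{ALap} takes $\eta_i=\varepsilon/\Delta_p(f)$ and outputs $f(X)+\lambda$.
\item \textit{SALap} is given decreasing queries and thresholds $t_i$, and takes $\eta_i=\varepsilon/\Delta_p(f_i)$.
For $i=1,\dots,d$, it outputs $\perp$ as long as $f_i(X)+\lambda_i\leq t_i$.
At the first index $k$ where this fails, if any, it outputs $f_k(X)+\lambda_k$ and stops.
\item \textit{AGeo} is given a counting query with $\Delta_p(f)=1$.
It takes $\eta_i=\varepsilon$ and reads~\eqref{eq:density} as a mass function on $\mathbb{Z}^d$.
It outputs $f(X)+\lambda$ with the monotonic coordinates clipped to $[0,n]$.
\end{itemize}

\subsection{Problem Setting: One Monotonic Count}
\label{sec:setting}
For optimality, $f(X)$ is the number of records that satisfy a condition $c$, and $f$ is monotonic with $\Delta_p(f)=1$.
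We take $f$ to be decreasing.
The increasing case follows on replacing $c$ by $\neg c$ and each output $z$ by $n-z$.
On count $i$, AGeo outputs $j$ with probability
\begin{equation}
\label{eq:G}
G_{ij}=
\begin{cases}
0 & (j<i),\\
(1-a)a^{j-i} & (i\leq j<n),\\
a^{n-i} & (j=n).
\end{cases}
\end{equation}

\subsubsection{Error}
Given a prior $\pi$ and a loss $\ell:\{0,\dots,n\}^2\to[0,\infty)$, a mechanism with outputs in $\{0,\dots,n\}$ has error
\[
\Err(M)=\mathbb{E}_{X\sim\pi}\,\mathbb{E}\,[\ell(M(X),f(X))].
\]
The loss is \textit{monotone} if $\ell(z,i)$ is non-decreasing in $|z-i|$ for each $i$.
The mechanism is \textit{oblivious} if the distribution of $M(X)$ depends only on $f(X)$.
It is \textit{one-sided} if $M(X)\geq f(X)$ almost surely for every $X$, so that it never reports a dangerous location as safe.
AGeo has both properties.

\subsubsection{Chains}
A \textit{chain} is a sequence of datasets $X_0,\dots,X_n$ with $f(X_i)=i$ and $X_{i+1}\sim^pX_i$.
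Every dataset lies on a chain.
Indeed, $c$ takes both values because $\Delta_p(f)=1$.
Any two records can be exchanged in at least one direction under $p$, and the direction that raises the count is excluded.
So any counted record may be changed to any uncounted one.
We therefore get a chain through $X$ by changing one record at a time, down to count $0$ and up to count $n$.

\section{Insufficiency of the Printed Hypotheses}
\label{sec:insufficiency}
Theorem VIII.3 of~\cite{adp} asserts that AGeo minimizes $\Err$ among $(\varepsilon,p)$-ADP mechanisms for every prior and every monotone loss.
Its proof represents mechanisms by matrices indexed by the count, and so considers only oblivious ones.
Two examples show what must be amended.
In both, records are bits, $f$ counts the ones, and $p(x)$ says that $x=0$.

\begin{example}[A constant can beat AGeo]
\label{ex:constant}
Let $n=2$, let the count be uniform, and let $M$ always output $1$.
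For $\ell(z,i)=\mathbf{1}[|z-i|\geq2]$ and any $\varepsilon$,
\[
\Err(M)=0<a^2/3=\Err(\AGeo).
\]
For $\ell(z,i)=|z-i|$ and $a=3/4$,
\[
\Err(M)=\tfrac23<\tfrac{11}{16}=\tfrac{2a+a^2}{3}=\Err(\AGeo).
\]
\end{example}

The faulty step is the first exchange lemma~\cite[Lemma VIII.4]{adp}, which claims that an optimal mechanism is one-sided.
Its exchange increases the entry $M_{j+1,j+1}$ and can break the constraint $M_{j+1,j+1}\leq\e^{\varepsilon}M_{j,j+1}$.
There are two natural repairs: to require one-sidedness of the competitors, or to allow the output of AGeo to be relabeled.
For general priors, the second needs the obliviousness that the original proof assumes.

\begin{example}[Obliviousness cannot be dropped]
\label{ex:oblivious}
Let $\pi$ be uniform on $\{(1,0,0),(0,1,1)\}$ and let $\ell(z,i)=|z-i|$.
The output distributions of an oblivious ADP mechanism on counts $1$ and $2$ satisfy $M_1\geq aM_2$, so its error is at least
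\[
\tfrac a2\,\mathbb{E}_{z\sim M_2}\big[|z-1|+|z-2|\big]\geq\tfrac a2.
\]
Now turn each $0$ into $1$ independently with probability $a$.
Output $2$ if the last two bits are then both $1$, and output $1$ otherwise.
This satisfies ADP, since a $0$ behaves as a $1$ with probability $a$.
Its error is only $a^2/2$.
\end{example}

\section{Analysis of the Mechanisms}
We first prove privacy.
We then prove the simulation theorem and deduce both repaired forms of optimality.

\subsection{Privacy Analysis}
\begin{theorem}
\label{thm:privacy}
ALap, SALap, and AGeo satisfy $(\varepsilon,p)$-ADP.
\end{theorem}

\begin{proof}
Fix $X\sim^pX'$ and a set $S$ of outputs, and let $T$ be the set of noise vectors that give an output in $S$ on $X$.
If $v\in K$ and $\|v\|\leq\varepsilon$, then $h(\lambda)\leq\e^{\varepsilon}h(\lambda+v)$, by $K+K\subseteq K$ and the triangle inequality.
Hence
\[
\Pr[\lambda\in T]\leq\e^{\varepsilon}\Pr[\lambda\in T+v].
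\]
It suffices to find such a $v$ (integral for AGeo) so that, for all $\lambda\in T$, noise $\lambda+v$ on $X'$ gives the same output as noise $\lambda$ on $X$.

Let $u=f(X)-f(X')$, which lies in $K$.
For ALap and AGeo, take $v=u$.
For SALap, we may assume by additivity that all outputs in $S$ stop at the same index $k$, or that none stops.
Take $v_k=u_k$ and all other coordinates $0$, or $v=0$ in the latter case.
The answers reported as $\perp$ can only go down, and the released answer is unchanged.
In each case $\|v\|\leq\varepsilon$ by the choice of rates.
\end{proof}

\paragraph*{Remark}
For SALap, this removes the round-by-round conditioning on the abort flag and the appeal to the theorem on ALap that are used in~\cite{adp}.
No ratio is formed, so outputs of density zero need no separate treatment.

\subsection{Optimality}
From here on, $f$ is the count of Section~\ref{sec:setting}.

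\begin{theorem}[Simulation]
\label{thm:factor}
Let $M$ be an $(\varepsilon,p)$-ADP mechanism with any output space, let $X_0,\dots,X_n$ be a chain, and let $M_i$ be the distribution of $M(X_i)$.
Then there are distributions $R_0,\dots,R_n$ such that
\begin{equation}
\label{eq:factor}
M_i=\sum_{j=0}^nG_{ij}R_j\qquad(0\leq i\leq n).
\end{equation}
That is, drawing $j$ from AGeo and then $z$ from $R_j$ simulates $M$ on the chain, and on all datasets if $M$ is oblivious.
\end{theorem}

\begin{proof}
Put $R_n=M_n$ and
\[
R_j=\frac{M_j-aM_{j+1}}{1-a}\qquad(j<n).
\]
Each $R_j$ has total mass $1$ and is nonnegative by ADP.
By~\eqref{eq:G}, the right side of~\eqref{eq:factor} is
\[
\sum_{j=i}^{n-1}\big(a^{j-i}M_j-a^{j+1-i}M_{j+1}\big)+a^{n-i}M_n=M_i.\qedhere
\]
\end{proof}

The first consequence keeps the printed conclusion and does not assume obliviousness.

\begin{corollary}
\label{cor:onesided}
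For every prior and every monotone loss, AGeo has the lowest error among all one-sided $(\varepsilon,p)$-ADP mechanisms.
\end{corollary}

\begin{proof}
Let $M$ be such a mechanism, fix $X$, and take a chain through $X$.
Since $M_j\geq G_{jj}R_j$ and $G_{jj}>0$, the distribution $R_j$ is supported on values at least $j$.
The simulation on $X$ therefore has $f(X)\leq j\leq z$, so $\ell(j,f(X))\leq\ell(z,f(X))$.
Take expectations, and then average over $X$.
\end{proof}

The second covers every competitor in the original proof, and the loss need not be monotone.
Put $\pi_i=\Pr_{X\sim\pi}[f(X)=i]$ and
\[
L_j(z)=\sum_{i=0}^n\pi_iG_{ij}\,\ell(z,i),
\]
and let $r(j)$ minimize $L_j$ over $\{0,\dots,n\}$.
Thus $r(j)$ is the best estimate of the count after seeing $j$.

\begin{corollary}
\label{cor:remap}
For every prior and every loss, $r\circ\AGeo$ has the lowest error among all oblivious $(\varepsilon,p)$-ADP mechanisms.
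AGeo itself attains this error if and only if $j$ minimizes $L_j$ for every $j$.
\end{corollary}

\begin{proof}
The mechanism $r\circ\AGeo$ is oblivious and inherits ADP from AGeo.
For any competitor $M$, Equation~\eqref{eq:factor} gives
\[
\Err(M)=\sum_j\mathbb{E}_{z\sim R_j}[L_j(z)]\geq\sum_jL_j(r(j)).
\]
The last sum is $\Err(r\circ\AGeo)$.
The second claim follows from $\Err(\AGeo)=\sum_jL_j(j)$.
\end{proof}

\paragraph*{Remark}
If the records are i.i.d.\ under $\pi$, Corollary~\ref{cor:remap} holds against all ADP mechanisms.
This is trivial if the count is almost surely constant.
Otherwise, form a random chain: draw $n$ independent records conditioned on $\neg c$, and replace them, in uniformly random order, with independent records conditioned on $c$.
Then $X_i$ has distribution $\pi(\cdot\mid f=i)$.
Averaging~\eqref{eq:factor} over the chain gives the same identity for the distribution of $M(X)$ given $f(X)=i$, which is all that the proof uses.

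\paragraph*{Remark}
The noise of ALap for this count satisfies $\Pr[\lambda\geq k]=a^k$ for $k\geq0$.
Hence $\min\{n,\lfloor\ALap(X)\rfloor\}$ is distributed as $\AGeo(X)$, and ALap also simulates every oblivious ADP mechanism.

\section{Conclusion}
One shift of the noise proves the privacy of ALap, SALap, and AGeo.
One telescoping sum shows that AGeo simulates every ADP mechanism along a chain, and its optimality follows without analyzing an optimal mechanism.

We have not proved the optimality theorem of~\cite{adp} as printed, because Example~\ref{ex:constant} refutes it.
For the oblivious mechanisms treated there, Corollary~\ref{cor:remap} identifies all priors and losses for which it is true.
For general priors, a mechanism that reads individual records and may undercount can do better, as Example~\ref{ex:oblivious} shows.

\end{document}
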